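\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eff}{\mathrm{eff}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{Doubly Robust Estimation under Left Truncation Induced by Time-Varying Covariates That Are Unobserved before Entry}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entry into a prevalent cohort is often triggered by covariates that change over time and are recorded only from entry onward. The histories that drive selection are then missing not at random, and doubly robust methods based on baseline covariates do not apply. We show that these histories are not needed. Suppose that the hazard of entry depends on the current covariate value, that long-term survivors eventually enter, and that over a short period the covariates are more likely than not to stay unchanged. Then the joint law of the covariate process and the event time is identified. No Markov property, proxy variable or model for the process is assumed. Under overlap, this law is a Lipschitz function of the observed data law in total variation. We characterize all influence curves of a mean transformed survival time and show that each is doubly robust, with bias bounded by a product of two $L_2$ errors. This gives root-$n$ inference and, for finitely many covariate states, an efficient estimator under primitive conditions. The persistence condition cannot be dropped: identification can fail when the probability of a change reaches one half, and for a Brownian covariate no estimator has a polynomial worst-case rate.
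\end{abstract}

\section{Introduction}

A prevalent cohort enrolls subjects some time after the time origin, and only if they have not yet had the event of interest. What brings a subject into the study is often a characteristic that changes over time. Patients with cancer tend to be referred for genomic testing, and so to enter clinico-genomic databases, when their disease progresses. In studies of aging, enrollment depends on present health and living arrangements. These characteristics also predict the event, so the left truncation is dependent. Moreover, they are often measured at entry and afterwards, but not before.

Classical estimators of the marginal survival function take the entry and event times to be independent or quasi-independent \citep{woodroofe,tsai}. Copula models allow a parametric form of dependence \citep{chaieb}. For dependence explained by baseline covariates, \citet{vakulenko} proposed inverse probability weighting, and \citet{wang24a} obtained the efficient influence curve and the first doubly robust estimators. Their theory has been extended to covariate-dependent censoring and treatment effects \citep{wang24b,morenz,pryce}. \citet{wang25} allow latent factors with measured proxies, assuming completeness and the existence of a bridge process. In all of this work the measured covariates are fixed in time and known for every enrolled subject.

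For right censoring, time-varying covariates have been handled without a model for the process since \citet{rr92}. That theory uses the fact that the subjects at risk of being censored are under observation. The subjects at risk of entering a study are not. Their current covariates are unseen, and those who have the event first are not even counted, so the hazard of entry cannot be estimated by regression. The approaches we know of therefore restrict the process or the entry mechanism. Joint models describe the trajectories through random effects \citep{su}. In Markov multistate models the transition intensities can be estimated under delayed entry \citep{abgk}, but marginal survival also requires the initial distribution. Without the Markov property, \citet{niessl} take entry to be independent of the process.

In this paper the hazard of entry is an unknown function of the current covariates, nothing is observed before entry, and the process may have arbitrary memory. We ask only that the covariates be persistent over short periods. This condition can be checked from the observed data, and it holds for every jump process with bounded intensity. We prove the following.
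\begin{itemize}
\item The law of the whole process is identified (Theorem \ref{thm:id}). Under overlap the inverse problem is well posed, with an explicit Lipschitz constant (Theorem \ref{thm:stable}).
\item All influence curves have one explicit form (Theorem \ref{thm:ic}) and are doubly robust (Theorem \ref{thm:dr}). They lead to root-$n$ and efficient estimators (Theorems \ref{thm:rdr} and \ref{thm:eff}).
\item The persistence threshold is sharp, as is the exponential growth rate of the Lipschitz constant. For Brownian covariates the minimax rate is at best logarithmic (Theorem \ref{thm:lower}).
\end{itemize}

The idea is as follows. Subjects who enter at time $s$ in state $x$ show how everyone who was waiting in that state evolves over the next short period. Since most of them do not move, the corresponding transition operator is close to the identity and can be inverted. Nobody is still waiting at the end of enrollment, so the unseen population can be reconstructed backwards from there.

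Some ingredients have precedents. Correcting nonignorable selection by solving an integral equation in a later measurement is the principle behind shadow variables \citep{dhault,miao}, where completeness is assumed. Here the solutions are constructed, by chaining short steps across entry cohorts. The transition from the origin to the end of enrollment need not be invertible. That a transition matrix with diagonal above one half is invertible is a familiar tool for misclassified data \citep{molinari}. Our remainder has the mixed bias form of \citet{rsr}, and we use cross-fitting as in \citet{dml}.

Section \ref{sec:notation} sets up notation. Section \ref{sec:main} treats identification, influence curves, double robustness and the lower bounds. Estimation is studied in Section \ref{sec:est} and right censoring in Section \ref{sec:cens}. Section \ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material, which follows the references.

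\section{Notation and Preliminaries}\label{sec:notation}

Let $T>0$ be the event time, $\X$ a Polish space of covariate values, and $\dagger$ an additional isolated point. The process $X=(X_t)_{t\ge0}$ is right-continuous with left limits, with $X_t\in\X$ for $t<T$ and $X_t=\dagger$ for $t\ge T$. Baseline covariates are coordinates of $X_t$ that do not change. Every function on $\X$ is extended by zero at $\dagger$.

The entry time $Q$ takes values in $[0,\tau]$, for a known $\tau<\infty$. We observe
\[
O=(Q,X_{[Q,\infty)})\qquad\text{if and only if } Q<T .
\]
For a subject who has the event before entering, the value of $Q$ is immaterial and we set it to $\tau$. Thus $Q\le\tau$ says that everyone who is event-free at $\tau$ has entered by then.

As in \citet{wang24a}, $\pr^*$ and $E^*$ refer to the full data, while $\pr$ and $E$ are conditional on $Q<T$. Write $P$ for the observed data law, $\|\cdot\|$ for the $L_2(P)$ norm, and $\beta=\pr^*(Q<T)$. A function $\xi$ of $O$ is set to zero on $\{Q\ge T\}$, so that $E^*\xi=\beta E\xi$. The estimand is
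\[
\theta=E^*\{\nu(T)\}
\]
for a known bounded function $\nu$. We abbreviate $\nu(T)$ to $\nu$.

An \emph{augmentation} is a process of the form
\[
\Phi_t=b+\int_t^\tau a_s\,ds,\qquad 0\le t\le\tau .
\]
Here $a_s$ is a measurable function of $(s,X_{[s,\infty)})$ that is integrable in $s$ and vanishes for $s\ge T$, and $b$ is a measurable function of $X_{[\tau,\infty)}$ that vanishes if $\tau\ge T$. Since $\Phi_t$ and $a_t$ use the path only from $t$ onward, $\Phi_Q$ and $a_Q$ are observed. We call $\Phi$ bounded if $a$ and $b$ are bounded, and square integrable if
\[
\|\Phi\|^2=E\{\Phi_Q^2+\one(0<Q<\tau)\,a_Q^2\}<\infty .
\]

\section{Identification, influence curves and Double Robustness}\label{sec:main}

\subsection{Identification via inverse hazard weighting}

\begin{assumption}[Entry at random given the current covariates]\label{a:entry}
There are unknown measurable functions $g:\X\to[0,1]$ and $\lambda:(0,\tau)\times\X\to[0,\infty)$ such that
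\[
S_t:=\pr^*(Q>t\mid X)=\{1-g(X_0)\}\exp\Big\{-\int_0^t\lambda(s,X_s)\,ds\Big\},\qquad 0\le t<\tau ,
\]
the integral being finite.
\end{assumption}

\begin{assumption}[Positivity]\label{a:pos}
$\lambda>0$ on $(0,\tau)\times\X$.
\end{assumption}

\begin{assumption}[Persistence]\label{a:pers}
There are $\epsilon\in(0,1]$ and $\rho<1/2$ such that, almost surely on $\{Q<\tau\}$,
\[
\pr(X_{Q+u}\ne X_Q\mid Q,X_Q)\le\rho\qquad\text{for all } 0\le u\le\epsilon .
\]
\end{assumption}

Assumption \ref{a:pers} concerns only the observed data law. It holds with $\rho=\Lambda\epsilon$, for any $\epsilon\le1$ below $1/(2\Lambda)$, if $X$ is a jump process with intensity at most $\Lambda$, that is, if
\begin{equation}\label{eq:jump}
\pr^*(X\text{ is not constant on }[s,s+u]\mid X_{[0,s]})\le\Lambda u\qquad\text{for all } s,u\ge0 .
\end{equation}
The reason is that the likelihood of entry at $s$ given $X$ depends only on $X_{[0,s]}$. Condition \eqref{eq:jump} allows continuous, multivariate covariate values and arbitrary dependence on the past.

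Define the weight function by
\[
w(0,x)=1/g(x),\qquad w(s,x)=1/\lambda(s,x)\quad(0<s<\tau),\qquad w(\tau,x)=0 .
\]
Inside expectations, a function of $(q,x)$ written without arguments is evaluated at $(Q,X_Q)$. Given $X$, the entry time has mass $g(X_0)$ at zero and density $\lambda(s,X_s)S_s$ on $(0,\tau)$. Hence, for $a$ as in Section \ref{sec:notation} and a function $\zeta$ of $X$,
\begin{equation}\label{eq:basic}
E^*\int_0^Qa_s\,ds=\beta E\{\one(0<Q<\tau)\,w\,a_Q\},\qquad E^*\zeta=\beta E\{\one(Q=0)\,w\,\zeta\}.
\end{equation}
Both identities hold for nonnegative or integrable terms, and the second needs $g>0$. The difficulty is to identify $w$, which describes subjects whom we do not see.

For $0\le q<\tau$, $0\le u\le\epsilon$ and bounded $f$ on $\X$, let
\[
\Pi_{q,u}f(x)=E\{f(X_{q+u})\mid Q=q,X_Q=x\}.
\]
We use a regular conditional law for which the bound in Assumption \ref{a:pers} holds at every $(q,x)$, taking the path to be constant on the exceptional null set. Given a bounded measurable $k$ on $[0,\tau)\times\X$, with $k(\tau,\cdot)=0$ by convention, define recursively
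\begin{equation}\label{eq:h}
h_u=\Pi_{0,u}^{-1}\,k(0,\cdot)\quad(0<u\le\epsilon),\qquad
h_{s+\epsilon}=\Pi_{s,\epsilon}^{-1}\{h_s+\epsilon\,k(s,\cdot)\}\quad(0<s<\tau).
\end{equation}
Then form the moving average
\[
(\Gamma k)_t=\frac1\epsilon\int_t^{t+\epsilon}h_s(X_s)\,ds,\qquad 0\le t\le\tau .
\]
The linear map $\Gamma$ is built from $P$ alone. Let $K=(1-2\rho)^{-\lceil\tau/\epsilon\rceil-1}$.

\begin{lemma}[Inversion]\label{lem:inv}
Under Assumption \ref{a:pers}, the inverses in \eqref{eq:h} exist, and $\Phi=\Gamma k$ is a bounded augmentation with $a_s=\{h_s(X_s)-h_{s+\epsilon}(X_{s+\epsilon})\}/\epsilon$. It satisfies
\[
E(\Phi_0\mid Q,X_Q)=k\ \text{ on }\{Q=0\},\qquad E(a_Q\mid Q,X_Q)=-k\ \text{ on }\{0<Q<\tau\}.
\]
If $k(s,\cdot)=0$ for all $s>0$, then $\sup|h|\le K\sup|k|$.
\end{lemma}

\begin{theorem}[Identification]\label{thm:id}
Under Assumptions \ref{a:entry}--\ref{a:pers}, the observed data law determines $\beta$ and the full data law of $X$. Specifically, $w$ is determined on $\{0<Q<\tau\}$ by the equations
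\begin{equation}\label{eq:riesz}
E(wk)=E\{(\Gamma k)_Q\},
\end{equation}
where $k$ ranges over the bounded functions with $k(0,\cdot)=0$, and
\[
\theta=\lim_{\eta\downarrow0}\frac{E\{W_\eta\one(T>\eta)\nu(T)\}}{E\{W_\eta\one(T>\eta)\}},\qquad
W_\eta=\frac{(\eta-Q)_++\one(0<Q<\eta)\,w}{\eta}.
\]
\end{theorem}

The theorem allows $g\equiv0$, in which case nobody is observed from the origin.

\begin{remark}[Entry that depends on the past]\label{rem:past}
Any summary of the past that can be ascertained at entry, such as the time of the last change, may be included in $X_t$. If the whole list of past jumps is available, Assumption \ref{a:entry} becomes sequential ignorability.

Alternatively, if $X$ is Markov, then $\lambda(s,X_s)$ in Assumption \ref{a:entry} may be replaced by any positive function $\ell_s$ of the unobserved history $X_{[0,s]}$. Put $\lambda(s,X_s)=E^*(\ell_sS_s\mid X_s)/E^*(S_s\mid X_s)$. Past and future are independent given $X_s$, so $E^*\{\ell_sS_sa_s/\lambda(s,X_s)\}=E^*(S_sa_s)$, and \eqref{eq:basic} still holds. Theorems \ref{thm:id}, \ref{thm:dr}, \ref{thm:stable} and \ref{thm:rdr} use Assumption \ref{a:entry} only through \eqref{eq:basic}. They therefore hold if either the entry mechanism or the process is memoryless, and the analyst need not know which.
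\end{remark}

\subsection{Influence curves}

\begin{assumption}[Overlap]\label{a:over}
For some $\delta\in(0,1)$, $g\ge\delta$ and $\lambda\ge\delta$.
\end{assumption}

This allows $\lambda$ to diverge at $\tau$, as it does when $Q$ has no atom there. The efficiency results use a two-sided version.

\begin{assumption}[Two-sided overlap]\label{a:two}
For some $\delta\in(0,1/2)$, $\delta\le g\le1-\delta$ and $\delta\le\lambda\le1/\delta$.
\end{assumption}

The lower bound on $g$ and the bound $Q\le\tau$ correspond to the overlap condition of \citet{wang24a}. There no event occurs before a time $\tau_1$, by which a positive fraction of each stratum has entered. Move the origin to $\tau_1$, record earlier entries as $Q=0$, and let $X_t$ equal the baseline covariates for $t<T$. Assumption \ref{a:entry} then reduces to conditional independence of the entry and event times.

For a bounded function $\zeta$ of $X$, an augmentation $\Phi$ and a candidate weight function $v$, define
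\begin{align*}
R(\zeta,\Phi)&=\one(Q=0)(\zeta-\Phi_0)+\one(0<Q<\tau)\,a_Q,\\
U(\zeta;\Phi,v)&=\Phi_Q+v(Q,X_Q)\,R(\zeta,\Phi).
\end{align*}
Both are functions of $O$, and both are linear in $(\zeta,\Phi)$. We say that $\Phi$ is \emph{calibrated for $\zeta$} if
\[
E\{R(\zeta,\Phi)\mid Q,X_Q\}=0 .
\]
Calibration plays the role of a correct outcome regression. Let
\[
k[\zeta](q,x)=\one(q=0)\,E(\zeta\mid Q=0,X_0=x).
\]
By Lemma \ref{lem:inv}, the bounded augmentation $\Gamma k[\zeta]$ is calibrated for $\zeta$.

Consider the submodels, indexed by $\gamma$ near zero, in which the law of $X$ is multiplied by $1+\gamma\chi(X)$ and $w$ is replaced by $w-\gamma k$. Here $\chi$ and $k$ are bounded and $E^*\chi=0$, so all the unknowns are perturbed in every bounded direction. An \emph{influence curve} is a mean-zero $\varphi\in L_2(P)$ whose inner product with the observed data score of each such submodel is the derivative of $\theta$. The efficient influence curve is the one of least variance \citep{bkrw}.

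\begin{theorem}[Influence curves]\label{thm:ic}
Under Assumptions \ref{a:entry}, \ref{a:pers} and \ref{a:two}, $\varphi$ is an influence curve for $\theta$ if and only if
\[
\varphi=\beta\,U(\nu-\theta;\Phi,w)
\]
for a square integrable augmentation $\Phi$ that is calibrated for $\nu-\theta$. The choice $\Phi=\Gamma k[\nu-\theta]$ gives a bounded influence curve. The semiparametric efficiency bound is therefore finite, and equals the minimum of $\beta^2E\{U(\nu-\theta;\Phi,w)^2\}$ over calibrated $\Phi$.
\end{theorem}

We write $\varphi_\eff$ for the efficient influence curve and $\Phi_\eff$ for the minimizer.

\subsection{Doubly robust estimating function}

\begin{theorem}[Population double robustness]\label{thm:dr}
Under Assumptions \ref{a:entry} and \ref{a:over}, for all bounded $\zeta$ and $v$ and every square integrable augmentation $\Phi$,
\begin{equation}\label{eq:dr}
E\{U(\zeta;\Phi,v)\}=\beta^{-1}E^*\zeta+E\big[(v-w)\,E\{R(\zeta,\Phi)\mid Q,X_Q\}\big].
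\end{equation}
In particular, $U(\nu-\theta;\Phi,v)$ has mean zero if $v=w$ or if $\Phi$ is calibrated for $\nu-\theta$.
\end{theorem}

Identification through an integral equation is often ill posed. Here it is not, as we see by using \eqref{eq:dr} with the augmentation of one law and the weights of another. Let $d(P_1,P_2)=\sup_A|P_1(A)-P_2(A)|$.

\begin{theorem}[Stability]\label{thm:stable}
Let two full data laws satisfy Assumptions \ref{a:entry} and \ref{a:over}, and let the first satisfy Assumption \ref{a:pers}. Denote their laws of $X$ by $F_1,F_2$ and their observed data laws by $P_1,P_2$. Then
\[
d(F_1,F_2)\le\frac{6K}{\delta\epsilon}\,d(P_1,P_2).
\]
If the first law satisfies \eqref{eq:jump} with $\Lambda\ge4$, the constant can be taken to be $C\Lambda^2e^{2\Lambda\tau}$, where $C$ depends only on $\delta$ and $\tau$.
\end{theorem}

The constant involves neither smoothness nor the dimension of the covariates.

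\subsection{Sharpness of the persistence condition}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\theta=\pr^*(T>\tau)$. Consider only laws that satisfy Assumptions \ref{a:entry} and \ref{a:two} with $\delta=1/3$.

(i) There are two laws with a binary covariate that satisfy the inequality of Assumption \ref{a:pers} with $\rho=1/2$, and have $P_1=P_2$ but $\theta_1\ne\theta_2$.

(ii) There is $c>0$ such that, for all large $\Lambda$, two laws with a binary covariate satisfy \eqref{eq:jump}, $\theta_1\ne\theta_2$, and
\[
|\theta_1-\theta_2|\ge c\,\Lambda^{-1}e^{2\Lambda\tau}\,d(P_1,P_2).
\]

(iii) Fix an integer $r\ge1$. Let $\mathcal P$ be the class of laws in which the covariate is a Brownian motion on $\mathbb R/2\pi\mathbb Z$ with generator $d^2/dx^2$, the event has hazard $\kappa(X_t)$, and $\kappa$, $g$, $\lambda(t,\cdot)$ and the density of $X_0$ have $C^r$ norms at most $B$. If $B$ is large enough, there is $c>0$ such that, for all large sample sizes $n$,
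\[
\inf_{\hat\theta}\ \sup_{\mathcal P}\ \pr\big\{|\hat\theta-\theta|\ge c(\log n)^{-r-1}\big\}\ge\frac14 .
\]
\end{theorem}

By (ii), the best constant in Theorem \ref{thm:stable} under \eqref{eq:jump} is $\exp\{(2+o(1))\Lambda\tau\}$ as $\Lambda\to\infty$, for fixed $\delta\le1/3$. The phenomenon in (iii) is the one that makes Gaussian deconvolution logarithmically hard \citep{fan}.

\begin{remark}
The obstruction in (iii) comes from the missing history. Suppose that $X_0$ is recorded for every enrolled subject and that $\pr^*(T>\tau\mid X_0)$ is bounded away from zero. Then $a=0$ and $b=\one(T>\tau)E^*(\zeta\mid X_0)/\pr^*(T>\tau\mid X_0)$ define a bounded calibrated augmentation for any process.
\end{remark}

\section{Estimation}\label{sec:est}

\subsection{Estimating equation}

Split a random sample $O_1,\dots,O_n$ from $P$ into a fixed number of folds of nearly equal size. For each fold, use the other folds to obtain an estimate $\hat w$ and, for $\zeta\in\{\nu,1\}$, an estimate $\hat\Phi^\zeta$ of an augmentation calibrated for $\zeta$. Let $\hat U_i^\zeta$ be the value of $U(\zeta;\hat\Phi^\zeta,\hat w)$ at an observation $O_i$ of that fold. Solving $\sum_i(\hat U_i^\nu-\theta\hat U_i^1)=0$ gives the estimator, which we pair with a variance estimate:
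\begin{equation}\label{eq:est}
\hat\theta=\frac{\sum_i\hat U_i^\nu}{\sum_i\hat U_i^1},\qquad
\hat\sigma^2=\frac{n\sum_i(\hat U_i^\nu-\hat\theta\hat U_i^1)^2}{(\sum_i\hat U_i^1)^2}.
\end{equation}

The simplest choice is $\hat\Phi^\zeta=\hat\Gamma\hat k[\zeta]$, obtained by putting regression estimates of $\Pi$ and $k[\zeta]$ in \eqref{eq:h}. There are two routes to $w$.

First, $w$ solves $E\{U(0;\Phi,w)\}=0$ for every bounded augmentation $\Phi$. These equations involve no model for the process. Their bounded solution is unique on $\{Q<\tau\}$, since $E\{U(0;\Gamma k,v)\}=-E\{(v-w)k\}$ by \eqref{eq:dr}.

Second, the same identity with $v=w$ shows that, under overlap, \eqref{eq:riesz} holds for all bounded $k$. Hence $w$ minimizes $E\{v^2-2(\Gamma v)_Q\}$, a loss of the kind used by \citet{cns}.

When $\X$ is finite, $w$ is explicit. Let $e_x$ be the indicator of the point $(0,x)$, and let $p(t,x)$ be the density of $(Q,X_Q)$ for $0<t<\tau$. Then
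\begin{equation}\label{eq:wfinite}
w(0,x)=\frac{E\{(\Gamma e_x)_Q\}}{\pr(Q=0,X_0=x)},\qquad
w(t,x)=\frac{E[\{\one(Q=0)w-\one(Q\le t)\}\one(X_t=x)]}{p(t,x)} .
\end{equation}
The second formula holds because its numerator is $\beta^{-1}\pr^*(Q>t,X_t=x)$, by \eqref{eq:basic}.

\subsection{Rate double robustness with cross-fitting}

Norms and conditional expectations of estimated functions refer to a new observation, with the training data held fixed. Let $D_n$ be the largest value, over the folds and over $\zeta\in\{\nu,1\}$, of
\[
\|\hat w-w\|\cdot\big\|E\{R(\zeta,\hat\Phi^\zeta)\mid Q,X_Q\}\big\| .
\]

\begin{theorem}[Rate double robustness]\label{thm:rdr}
Suppose that Assumptions \ref{a:entry} and \ref{a:over} hold, and that $\sup|\hat w|$ and $\|\hat\Phi^\zeta\|$ are $O_p(1)$.

(i) If $D_n=o_p(1)$, then $\hat\theta-\theta=O_p(n^{-1/2}+D_n)$. In particular, $\hat\theta$ is consistent if either $\hat w$ converges to $w$ or each $\hat\Phi^\zeta$ converges to a calibrated augmentation.

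(ii) Suppose that $D_n=o_p(n^{-1/2})$, $\|\hat w-w\|=o_p(1)$ and $\|\hat\Phi^\zeta-\Phi^\zeta\|=o_p(1)$, where $\Phi^\zeta$ is square integrable and calibrated for $\zeta$. Then, with $\varphi=\beta U(\nu-\theta;\Phi^\nu-\theta\Phi^1,w)$,
\[
n^{1/2}(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^n\varphi(O_i)+o_p(1)\ \xrightarrow{d}\ N(0,E\varphi^2),\qquad \hat\sigma^2\xrightarrow{p}E\varphi^2 .
\]
\end{theorem}

For $\hat\Phi^\zeta=\hat\Gamma\hat k[\zeta]$, the conditional mean in $D_n$ equals
\begin{align*}
&k[\zeta]-\hat k[\zeta]+\frac1\epsilon\int_0^\epsilon(\hat\Pi_{0,u}-\Pi_{0,u})\hat h_u(X_0)\,du &&\text{if } Q=0,\\
&\frac1\epsilon(\hat\Pi_{Q,\epsilon}-\Pi_{Q,\epsilon})\hat h_{Q+\epsilon}(X_Q) &&\text{if } 0<Q<\tau .
\end{align*}
These are ordinary regression errors. The rate condition is a product of two $L_2$ norms, and not a cross integral as in \citet{wang24a}. The two conditions are not directly comparable, because $w$ involves a hazard where theirs involves a distribution function.

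\subsection{Efficient estimation with finitely many states}

For multistate data the conditions of Theorem \ref{thm:rdr} can be verified, and the efficiency bound attained, with no model for the process.

\begin{theorem}[Efficiency]\label{thm:eff}
Let $\X$ be finite, with every state having positive probability at time zero. Suppose that Assumptions \ref{a:entry} and \ref{a:two} hold, that $\lambda$ is Lipschitz in time, and that \eqref{eq:jump} holds with a known $\Lambda$. Then there are nuisance estimates, computed from histograms and one constrained least squares fit per fold, for which the estimator \eqref{eq:est} satisfies
\[
n^{1/2}(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^n\varphi_\eff(O_i)+o_p(1),\qquad \hat\sigma^2\xrightarrow{p}E\varphi_\eff^2 .
\]
\end{theorem}

The estimates are constructed in the proof.

\section{Estimation under right censoring}\label{sec:cens}

Suppose that $\nu$ is constant beyond some $\bar\tau\ge\tau+\epsilon$, and stop $X$ at $\bar\tau$. Let censoring occur after entry. Assume that its hazard at time $t$, given the uncensored observation $O$, is a bounded function $\lambda_c$ of $(t,Q,X_{[Q,t)})$. It may thus depend on the whole recorded covariate history.

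Let $\Delta$ indicate follow-up until $\min(T,\bar\tau)$. Among enrolled subjects the data are coarsened at random, so
\[
S_c=\pr(\Delta=1\mid O)=\exp\Big(-\int_Q^{\min(T,\bar\tau)}\lambda_c\,dt\Big)
\]
is identified \citep{rr92} and bounded away from zero. Since $E(\Delta\xi/S_c)=E\xi$ for every integrable function $\xi$ of $O$, the law $P$ is identified and Theorem \ref{thm:id} applies. For the same reason $\Delta U(\zeta;\Phi,v)/S_c$ satisfies \eqref{eq:dr}. It is therefore a doubly robust estimating function when the censoring weights are correct.

\section{Discussion}\label{sec:disc}

Delayed entry hides both the subjects who fail early and the covariate histories of those who enter late. When the covariates move by jumps at a bounded rate, both can be recovered from short-term follow-up after entry. The resulting theory has the features known from the baseline case: identification, a finite efficiency bound and double robustness.

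The results have limits. The requirement that survivors eventually enter is substantive when entry is triggered by a change that may never occur. By Theorem \ref{thm:lower}(ii), the worst-case loss of precision is exponential in the expected number of changes before $\tau$, so the method suits slowly changing covariates. We have no closed form for $\Phi_\eff$. The efficiency theory assumes a bounded entry hazard and no censoring, and for infinite $\X$ the rate conditions of Theorem \ref{thm:rdr} are assumed and not verified. We have not studied finite sample performance.

\newpage
\appendix
\section*{Supplementary Material}

Throughout, $c$ and $C$ are positive constants that may change from line to line.

\section{Identification}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
Assumption \ref{a:pers} gives $|\Pi_{q,u}f(x)-f(x)|\le2\rho\sup|f|$ for all $x$. Hence the series $\sum_{j\ge0}(I-\Pi_{q,u})^j$ converges in operator norm on the bounded measurable functions on $\X$. Its sum is the inverse of $\Pi_{q,u}$ and has norm at most $(1-2\rho)^{-1}$. The series also shows that $h_t(x)$ is jointly measurable.

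Each $h_t$ with $0<t<\tau+\epsilon$ involves at most $\lceil\tau/\epsilon\rceil+1$ inversions. With $\bar k(s)=\sup_x|k(s,x)|$, this gives
\begin{equation}\label{eq:hbound}
\sup_x|h_t(x)|\le K\Big\{\bar k(0)+\epsilon\sum_{1\le i<t/\epsilon}\bar k(t-i\epsilon)\Big\}.
\end{equation}
The moving average $\Phi=\Gamma k$ is absolutely continuous with derivative $-a_t$. Both $\Phi_t$ and $a_t$ depend only on $(t,X_{[t,\infty)})$ and vanish for $t\ge T$. So $\Phi$ is a bounded augmentation with $b=\Phi_\tau$. Finally, by \eqref{eq:h},
\begin{align*}
E(\Phi_0\mid Q=0,X_Q=x)&=\frac1\epsilon\int_0^\epsilon\Pi_{0,u}h_u(x)\,du=k(0,x),\\
E(a_Q\mid Q=s,X_Q=x)&=\frac1\epsilon\{h_s(x)-\Pi_{s,\epsilon}h_{s+\epsilon}(x)\}=-k(s,x).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
For a bounded augmentation, $\Phi_0=\Phi_Q+\int_0^Qa_s\,ds$, and $\Phi_Q=0$ on $\{Q\ge T\}$. The first identity in \eqref{eq:basic} therefore gives
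\begin{equation}\label{eq:tele}
E^*\Phi_0=\beta E\{\Phi_Q+\one(0<Q<\tau)\,w\,a_Q\}.
\end{equation}
Taking $a_s=\one(s<T)$ in \eqref{eq:basic} shows that $\one(0<Q<\tau)w$ is integrable.

Let $\Phi=\Gamma k$ with $k(0,\cdot)=0$. Then $h_u=0$ for $u\le\epsilon$, so $\Phi_0=0$. Conditioning on $(Q,X_Q)$ in \eqref{eq:tele} and using Lemma \ref{lem:inv} yields \eqref{eq:riesz}. Its right side depends only on $P$, and $k$ is arbitrary. Hence $w$ is determined almost surely on $\{0<Q<\tau\}$.

Next fix $0<\eta<\tau$, and let $\zeta$ be a bounded function of $X_{[\eta,\infty)}$ that vanishes on $\{T\le\eta\}$. The choice $a_s=\zeta\one(s<\eta)/\eta$, $b=0$ is an augmentation with $\Phi_t=\zeta(\eta-t)_+/\eta$. By \eqref{eq:tele},
\[
E^*\zeta=\beta E(W_\eta\zeta).
\]
Take $\zeta=\one(T>\eta)$ and let $\eta\downarrow0$. Since $T>0$, we obtain $\beta^{-1}=\lim E\{W_\eta\one(T>\eta)\}$. Thus $\beta$ is identified, and so is the law of $X_{[\eta,\infty)}$ for every $\eta$. By right-continuity these laws determine that of $X$. The choice $\zeta=\one(T>\eta)\nu(T)$ gives the formula for $\theta$.
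\end{proof}

\section{Derivation of the influence curves}

\begin{lemma}\label{lem:rep}
Under Assumptions \ref{a:entry} and \ref{a:two}, let $\zeta$ be a bounded function of $X$. A function $\xi\in L_2(P)$ satisfies $E^*(\xi\mid X)=\zeta$ if and only if $\xi=U(\zeta;\Phi,w)$ for a square integrable augmentation $\Phi$. Moreover, the three quantities
\[
\|\Phi\|^2,\qquad E^*\Big(b^2+\int_0^\tau a_s^2\,ds\Big),\qquad \|U(0;\Phi,w)\|^2
\]
are within constant factors of one another.
\end{lemma}

\begin{proof}
Write $\lambda_s=\lambda(s,X_s)$. Given $X$, the density $\lambda_sS_s$ of $Q$ lies between two positive constants for $s<\min(T,\tau)$, and the mass of $Q$ at $\tau$ is bounded away from zero. Together with $|\Phi_t|\le|b|+\int_0^\tau|a_s|\,ds$, this shows that the first two quantities are equivalent. The third is at most $C\|\Phi\|^2$ because $w$ is bounded.

For any square integrable $\Phi$,
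\[
E^*(\Phi_Q\mid X)=\Phi_0-\int_0^\tau S_sa_s\,ds,\qquad
E^*\{wR(\zeta,\Phi)\mid X\}=\zeta-\Phi_0+\int_0^\tau S_sa_s\,ds .
\]
Hence $E^*\{U(\zeta;\Phi,w)\mid X\}=\zeta$.

Conversely, suppose that $E^*(\xi\mid X)=\zeta$. Write $\xi_s$ for the value of $\xi$ at $(s,X_{[s,\infty)})$, which is zero for $s\ge T$. By the bounds above, $E^*(\xi_\tau^2+\int_0^\tau\xi_s^2\,ds)\le C\|\xi\|^2$. Define
\begin{equation}\label{eq:ode}
\Phi_t=\xi_\tau e^{-\int_t^\tau\lambda_u du}+\int_t^\tau\xi_s\lambda_se^{-\int_t^s\lambda_u du}\,ds .
\end{equation}
This is an augmentation with $b=\xi_\tau$ and $a_t=\lambda_t(\xi_t-\Phi_t)$, and $\|\Phi\|\le C\|\xi\|$. We have $\xi_\tau=\Phi_\tau$, and $\xi_t=\Phi_t+a_t/\lambda_t$ for $0<t<\min(T,\tau)$. Also $\Phi_0=E^*(\xi\mid Q>0,X)$, so
\[
\zeta=g(X_0)\xi_0+\{1-g(X_0)\}\Phi_0 .
\]
This says that $\xi_0=\Phi_0+(\zeta-\Phi_0)/g(X_0)$. Therefore $\xi=U(\zeta;\Phi,w)$.

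Finally, start from any $\Phi$ and put $\xi=U(0;\Phi,w)$. Then $\Phi$ solves $d\Phi_t/dt=-\lambda_t(\xi_t-\Phi_t)$ with $\Phi_\tau=\xi_\tau$. So it is given by \eqref{eq:ode}, and $\|\Phi\|\le C\|U(0;\Phi,w)\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ic}]
Let $\zeta=\nu-\theta$. Under Assumption \ref{a:two}, the full data likelihood ratio of a submodel is $1+\gamma(\chi+L_k)+O(\gamma^2)$ uniformly, where $L_k$ is the bounded score of the law of $Q$ given $X$. In particular, for small $\gamma$ the submodel satisfies the assumptions of the theorem, with slightly different $\delta$ and $\rho$. Its observed data score is $E(\chi+L_k\mid O)-E(\chi+L_k)$, and the derivative of $\theta$ is $E^*(\zeta\chi)$.

Thus $\varphi=\beta\xi$ is an influence curve if and only if $E^*\xi=0$ and $E^*\{\xi(\chi+L_k)\}=E^*(\zeta\chi)$ for all $\chi$ and $k$. Equivalently,
\begin{equation}\label{eq:twocond}
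E^*(\xi\mid X)=\zeta\qquad\text{and}\qquad E^*(\xi L_k)=0\ \text{ for all bounded } k .
\end{equation}
By Lemma \ref{lem:rep}, the first condition says that $\xi=U(\zeta;\Phi,w)$ for a square integrable $\Phi$.

For the second, apply Lemma \ref{lem:rep} in the submodel with $\chi=0$. It shows that
\[
U(\zeta;\Phi,w-\gamma k)=\xi-\gamma kR(\zeta,\Phi)
\]
has mean zero in that submodel for every small $\gamma$. Differentiating at zero gives $E^*(\xi L_k)=\beta E\{kR(\zeta,\Phi)\}$. So the second condition in \eqref{eq:twocond} holds exactly when $\Phi$ is calibrated for $\zeta$.

By Lemma \ref{lem:inv}, $\Gamma k[\zeta]$ is bounded and calibrated. The influence curves therefore form a nonempty closed affine subset of $L_2(P)$, which has a unique element of least norm.
\end{proof}

\section{Double robustness and stability}

\begin{proof}[Proof of Theorem \ref{thm:dr}]
Since $w$ is bounded and $\|\Phi\|<\infty$, applying \eqref{eq:basic} to $|a|$ and $|\Phi_0|$ shows that $\int_0^Q|a_s|\,ds$ and $\Phi_0$ are integrable. Hence \eqref{eq:tele} holds. The second identity in \eqref{eq:basic} gives
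\[
E^*(\zeta-\Phi_0)=\beta E\{\one(Q=0)\,w\,(\zeta-\Phi_0)\}.
\]
Adding this to \eqref{eq:tele}, we get $E^*\zeta=\beta E\{U(\zeta;\Phi,w)\}$. Now write $U(\zeta;\Phi,v)=U(\zeta;\Phi,w)+(v-w)R(\zeta,\Phi)$ and condition on $(Q,X_Q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
For a measurable set $A$ of paths, let $\zeta=\one(X\in A)-F_1(A)$. Let $\Phi=\Gamma k[\zeta]$ be computed from $P_1$, and let $w_2$ be the weight function of the second law. By Lemma \ref{lem:inv}, the function $U=U(\zeta;\Phi,w_2)$ satisfies
\[
|U|\le K+\delta^{-1}\max(1+K,\,2K/\epsilon)\le3K/(\delta\epsilon)
\]
everywhere. Apply Theorem \ref{thm:dr} under each law. Under the first, $\Phi$ is calibrated, so $\int U\,dP_1=0$. Under the second, the weights are correct, so $\int U\,dP_2=\{F_2(A)-F_1(A)\}/\beta_2$. As $\beta_2\le1$,
\[
|F_2(A)-F_1(A)|\le2\sup|U|\;d(P_1,P_2),
\]
which proves the first claim.

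Under \eqref{eq:jump}, take $\epsilon=\Lambda^{-2}$ and $\rho=\Lambda^{-1}$. Since $-\log(1-x)\le x+x^2$ for $0\le x\le1/2$,
\[
\log K\le(\tau\Lambda^2+2)(2\Lambda^{-1}+4\Lambda^{-2})\le2\Lambda\tau+4\tau+2 .\qedhere
\]
\end{proof}

\section{Lower bounds}

All three parts of Theorem \ref{thm:lower} come from one construction. We perturb the population that has not yet entered, and adjust the entry hazard so that the flow into the study before $\tau$ is unchanged.

Fix Markov transition laws for $X$, and let $M_{s,t}$ be the transition kernels restricted to $\X$. Let $\mu$ be a probability measure on $\X$, and let $\phi$ be a function with $|\phi|\le e^{-\tau}/4$. Put
\[
m=\int\phi\,d\mu,\qquad \mu_t=\mu M_{0,t},\qquad \mu_t^\phi=(\phi\mu)M_{0,t},\qquad \psi_t=d\mu_t^\phi/d\mu_t .
\]
Then $|\psi_t|\le e^{-\tau}/4$. Define two full data laws with these transitions:
\begin{center}
\begin{tabular}{llll}
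Law 1: & $X_0\sim\mu$, & $g=1/2$, & $\lambda=1$;\\[2pt]
Law 2: & $X_0\sim(1+\phi)\mu/(1+m)$, & $g=1/\{2(1+\phi)\}$, & $\lambda(t,\cdot)=1/(1+2e^t\psi_t)$.
\end{tabular}
\end{center}
Both have $2/5\le g\le2/3$ and $2/3\le\lambda\le2$, so Assumption \ref{a:two} holds with $\delta=1/3$. Let $N$ be the total variation norm of the signed measure $\mu_\tau^\phi$.

\begin{lemma}\label{lem:two}
These laws satisfy $d(P_1,P_2)\le2N$ and $|\theta_1-\theta_2|\ge\frac45(|m|\theta_1-N)$.
\end{lemma}

\begin{proof}
For either law, define measures on $\X$ by $u_t=\pr^*(Q>t,X_t\in\cdot)$ for $t<\tau$, and $u_\tau=\pr^*(Q=\tau,X_\tau\in\cdot)$. From $S_t=S_0-\int_0^t\lambda(s,X_s)S_s\,ds$ and the Markov property,
\[
u_t=u_0M_{0,t}-\int_0^t\{\lambda(s,\cdot)u_s\}M_{s,t}\,ds,\qquad 0\le t\le\tau .
\]
By Gronwall's inequality, this equation has only one bounded solution with a given $u_0$. Substitution shows that
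\[
u_t=\tfrac12e^{-t}\mu_t\ \text{ for Law 1},\qquad (1+m)u_t=\tfrac12e^{-t}\mu_t+\mu_t^\phi\ \text{ for Law 2}.
\]

Multiply Law 2 by $1+m$. The two measures of $(Q,X_Q)$ on $\{Q<T\}$ then both equal $\mu/2$ at $Q=0$, and both equal $\frac12e^{-t}\mu_t\,dt$ on $(0,\tau)$. At $Q=\tau$ they differ by $\mu_\tau^\phi$. Given $(Q,X_Q)$, the later path has the same law in both cases. So the unnormalized laws of $O$ differ by $N$ in total variation norm, and each has mass at least $1/2$. Normalizing gives $d(P_1,P_2)\le2N$.

The second claim follows from $\theta_2=\{\theta_1+\mu_\tau^\phi(\X)\}/(1+m)$ and $|m|\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In each part $\mu$ is uniform, and $c_0=e^{-\tau}/4$.

(i) Let $\X=\{0,1\}$. During $(0,\tau/4)$ the event hazard is $1$ in state $1$ and $0$ in state $0$. It is $0$ in both states on $[\tau/4,\tau]$, and $1$ afterwards. The covariate is constant, except that at time $\tau/2$ it is replaced by a fair coin toss. Over any period of length at most $\epsilon=\min(\tau/4,1/2)$, the probability of a change is at most $1/2$.

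Take $\phi(0)=-c_0e^{-\tau/4}$ and $\phi(1)=c_0$. Then $\mu_t^\phi$ has total mass zero at $t=\tau/4$, so it vanishes for $t\ge\tau/2$. Thus $N=0$, while $m>0$ and $\theta_1>0$. Apply Lemma \ref{lem:two}.

(ii) Let the covariate switch between $0$ and $1$ at rate $\Lambda_1=\Lambda-1$, and let the event hazard be $x$ in state $x$. Then \eqref{eq:jump} holds. The generator restricted to $\X$ is the symmetric matrix
\[
\begin{pmatrix}-\Lambda_1&\Lambda_1\\ \Lambda_1&-\Lambda_1-1\end{pmatrix}.
\]
It has the eigenvalue $-\omega$, where $\omega=\Lambda_1+\frac12+(\Lambda_1^2+\frac14)^{1/2}\in[2\Lambda-2,2\Lambda]$. An eigenvector is given by $\phi(0)=-c_0\Lambda_1/(\omega-\Lambda_1)$ and $\phi(1)=c_0$.

Adding the two eigenvector equations gives $\phi(0)+\phi(1)=c_0/\omega$. Hence $m=c_0/(2\omega)$ and $N\le c_0e^{-\omega\tau}$. Also $\theta_1\ge e^{-\tau}$. For large $\Lambda$, Lemma \ref{lem:two} gives $|\theta_1-\theta_2|\ge c/\Lambda$ and $d(P_1,P_2)\le Ce^{-2\Lambda\tau}$.

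(iii) For an integer $j\ge1$, let $\eta=j^{-r-2}/54$ and $y=\cos(jx)$, and put
\[
\kappa=1+\eta j^2\,\frac{12y-15y^3}{1+\eta y^3},\qquad \phi=\tfrac12c_0\,j^{-r}(y+\eta y^4).
\]
Then $0\le\kappa\le2$ and $|\phi|\le c_0$, and the $C^r$ norms of $\kappa$ and $\phi$ are bounded uniformly in $j$. From $y''=-j^2y$ and $(y^4)''=j^2(12y^2-16y^4)$ we get
\[
\phi''-\kappa\phi=-(j^2+1)\phi .
\]
Densities with respect to $\mu$ evolve by $\partial_tf=f''-\kappa f$. Hence $\mu_t^\phi=e^{-(j^2+1)t}\phi\mu$, and $N\le e^{-j^2\tau}/4$. The mean of $y^4$ is $3/8$, so $m=c\,j^{-2r-2}$. Also $\theta_1\ge e^{-2\tau}$.

Let $f_t$ be the density of $\mu_t$, so that $f_t\ge e^{-2\tau}$. The heat semigroup is a contraction on $C^r$, and multiplication by $\kappa$ is bounded on $C^r$ uniformly in $j$. Duhamel's formula then bounds the $C^r$ norm of $f_t$ uniformly in $j$ and $t\le\tau$. The same follows for $\psi_t=e^{-(j^2+1)t}\phi/f_t$. So both laws belong to $\mathcal P$ once $B$ exceeds a constant depending on $r$ and $\tau$.

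Take $j=\lceil(\tau^{-1}\log n)^{1/2}\rceil$. By Lemma \ref{lem:two}, $d(P_1^n,P_2^n)\le2nN\le1/2$, and $|\theta_1-\theta_2|\ge c(\log n)^{-r-1}$ for large $n$. For any estimator, the two events $A_i=\{|\hat\theta-\theta_i|<|\theta_1-\theta_2|/2\}$ are disjoint. Hence $P_1^n(A_1)+P_2^n(A_2)\le3/2$, and one of these probabilities is at most $3/4$.
\end{proof}

\section{Asymptotics}

\begin{proof}[Proof of Theorem \ref{thm:rdr}]
Fix a fold and $\zeta\in\{\nu,1\}$, and condition on the training data. Let $\hat U=U(\zeta;\hat\Phi^\zeta,\hat w)$. Theorem \ref{thm:dr} and the Cauchy--Schwarz inequality give
\[
|E\hat U-\beta^{-1}E^*\zeta|\le D_n .
\]
Since $\|\hat U\|=O_p(1)$, Chebyshev's inequality shows that the average of $\hat U$ over the fold is $\beta^{-1}E^*\zeta+O_p(n^{-1/2}+D_n)$. Combining the folds and taking the ratio proves the rate in (i). Both factors in $D_n$ are $O_p(1)$, and the second is at most $\|\hat\Phi^\zeta-\Phi\|$ for any calibrated $\Phi$. This gives the consistency claim.

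For (ii), let $U^\zeta=U(\zeta;\Phi^\zeta,w)$ and $R=R(\zeta,\Phi^\zeta)$. For every $M>0$,
\[
\|\hat U-U^\zeta\|\le(1+\sup|\hat w|)\|\hat\Phi^\zeta-\Phi^\zeta\|+M\|\hat w-w\|+\sup|\hat w-w|\,\|R\one(|R|>M)\| .
\]
Letting $n\to\infty$ and then $M\to\infty$ shows that $\|\hat U-U^\zeta\|=o_p(1)$. The fold average of $\hat U-U^\zeta$ thus has conditional variance $o_p(n^{-1})$, and its conditional mean is at most $D_n$ in absolute value. Therefore
\[
n^{-1}\sum_i\hat U_i^\zeta=n^{-1}\sum_iU^\zeta(O_i)+o_p(n^{-1/2}).
\]
Now $\hat\theta-\theta=\sum_i(\hat U_i^\nu-\theta\hat U_i^1)/\sum_i\hat U_i^1$, and $n^{-1}\sum_i\hat U_i^1\to\beta^{-1}$ in probability. The expansion and the normal limit follow. By Markov's inequality, $n^{-1}\sum_i\{\hat U_i^\zeta-U^\zeta(O_i)\}^2=o_p(1)$. With the law of large numbers this gives $\hat\sigma^2\xrightarrow{p}E\varphi^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
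Take $\epsilon=\min\{1,1/(4\Lambda)\}$, so that Assumption \ref{a:pers} holds with $\rho=1/4$. By \eqref{eq:jump}, the probability that $X$ is constant on $[0,\tau]$ given $X_0$ is at least $e^{-\Lambda\tau}$. Hence the density
\[
p(s,x)=\beta^{-1}\lambda(s,x)E^*\{S_s\one(X_s=x)\}
\]
is bounded above and away from zero. Also $\pr(Q=0,X_0=x)>0$ for each $x$. Since $\X$ is finite, \eqref{eq:hbound} gives, for bounded $k$,
\begin{equation}\label{eq:l2}
\|\Gamma k\|^2\le C\int_0^{\tau+\epsilon}\max_x h_t(x)^2\,dt\le C\|k\|^2 .
\end{equation}

\emph{Step 1: a dense family of calibrated augmentations.}
Consider the indicators
\[
I_s=\one(X_{s+u_1}=x_1,\dots,X_{s+u_l}=x_l),
\]
with rational $0=u_1<\dots<u_l$, with $x_1\in\X$, and with $x_2,\dots,x_l\in\X\cup\{\dagger\}$. Let $\Psi^1,\Psi^2,\dots$ enumerate the augmentations of the two forms
\[
a=0,\ b=I_\tau;\qquad\qquad a_s=\frac{s^iI_s}{(i+l)(1+\tau)^{i+1}},\ b=0\quad(i=0,1,\dots).
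\]
By the monotone class theorem and the equivalence of norms in Lemma \ref{lem:rep}, their span is dense among the square integrable augmentations. The scaling ensures that $|a_s|\le1$, $|\Psi_t^j|\le1$ and $E^*|a_s-a_{s'}|\le(1+\Lambda)|s-s'|$ for every member.

Let $k_j=E\{R(0,\Psi^j)\mid Q,X_Q\}$ and $\bar\Psi^j=\Psi^j+\Gamma k_j$. By Lemma \ref{lem:inv}, each $\bar\Psi^j$ is calibrated for $0$. Let $\Psi$ be any square integrable augmentation calibrated for $0$. For a finite combination $\Psi'=\sum_jc_j\Psi^j$,
\[
\Big\|\sum_jc_jk_j\Big\|=\big\|E\{R(0,\Psi'-\Psi)\mid Q,X_Q\}\big\|\le\|\Psi'-\Psi\| .
\]
So \eqref{eq:l2} gives $\|\sum_jc_j\bar\Psi^j-\Psi\|\le C\|\Psi'-\Psi\|$. Thus $\Psi$ lies in the closed span of the $\bar\Psi^j$. This applies in particular to $\Psi=\Phi_\eff-\Gamma k[\nu-\theta]$.

\emph{Step 2: preliminary estimates.}
All estimates use the training data. Let $\alpha_n=n^{-1/3}(\log n)^{1/2}$. For $0<s<\tau$, with $a$ taken from $\Psi^j$,
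\[
p(s,x)k_j(s,x)=\beta^{-1}\lambda(s,x)E^*\{S_sa_s\one(X_s=x)\}.
\]
By \eqref{eq:jump}, this is Lipschitz in $s$ with a constant that does not depend on $j$. In the same way, $p$ and the entries of $\Pi_{s,\epsilon}$ are Lipschitz in $s$, and the entries of $\Pi_{0,u}$ are Lipschitz in $u$.

Estimate $p$, $\Pi_{s,\epsilon}$ and $k_j(s,\cdot)$ by histograms, with bins of width of order $n^{-1/3}$ in $s$. Estimate $k[\nu]$, $k_j(0,\cdot)$ and $\Pi_{0,u}$ by sample means among the subjects with $Q=0$, rounding $u$ to a grid of the same width. By Bernstein's inequality and a union bound, all these errors are $O_p(\alpha_n)$, uniformly in time and in $j\le n$.

With probability tending to one, every $\hat\Pi$ is within $3/4$ of the identity in the operator norm induced by the supremum norm. Otherwise replace it by the identity. Then the functions $h$ in \eqref{eq:h} are estimated with uniform error $O_p(\alpha_n)$. Let $\hat w$ be the empirical version of \eqref{eq:wfinite}, with $t$ rounded to the grid. It satisfies $\sup|\hat w-w|=O_p(\alpha_n)$.

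Let $\tilde\theta$ be the ratio of the training means of $(\hat\Gamma\hat k[\nu])_Q$ and $(\hat\Gamma k[1])_Q$. By Theorem \ref{thm:dr} with $v=0$, we have $\tilde\theta-\theta=O_p(\alpha_n)$. Finally put $\hat\Psi^j=\Psi^j+\hat\Gamma\hat k_j$.

\emph{Step 3: choice of coefficients.}
The functions
\[
V_0=U(\nu-\theta;\Gamma k[\nu-\theta],w),\qquad V_j=U(0;\bar\Psi^j,w)\quad(1\le j\le n)
\]
are uniformly bounded, and their plug-in estimates $\hat V_j$ have uniform error $O_p(\alpha_n)$. Let $\hat c$ minimize the training mean of $(\hat V_0+\sum_{j=1}^nc_j\hat V_j)^2$ subject to $\sum_j|c_j|\le\log n$.

By Hoeffding's inequality and a union bound, the empirical second moments of the $\hat V_j$ are uniformly within $O_p(\alpha_n)$ of $E(V_iV_j)$. So the criterion is within $O_p(\alpha_n\log^2n)$ of $E(V_0+\sum_jc_jV_j)^2$, uniformly on the constraint set.

Let $\tilde\varphi=\beta(V_0+\sum_j\hat c_jV_j)$. By Theorem \ref{thm:ic} it is an influence curve, and by Step 1, $\|\tilde\varphi\|^2\to\|\varphi_\eff\|^2$ in probability. Since $\varphi_\eff$ is the element of least norm in an affine set containing $\tilde\varphi$,
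\[
\|\tilde\varphi-\varphi_\eff\|^2=\|\tilde\varphi\|^2-\|\varphi_\eff\|^2=o_p(1).
\]
Lemma \ref{lem:rep} then gives $\|\Gamma k[\nu-\theta]+\sum_j\hat c_j\bar\Psi^j-\Phi_\eff\|=o_p(1)$.

\emph{Step 4: conclusion.}
Set
\[
\hat\Phi^1=\hat\Gamma k[1],\qquad \hat\Phi^\nu=\hat\Gamma\hat k[\nu]+\sum_{j=1}^n\hat c_j\hat\Psi^j .
\]
These converge in $\|\cdot\|$ to $\Phi^1=\Gamma k[1]$ and $\Phi^\nu=\Phi_\eff+\theta\Phi^1$. They are also within $O_p(\alpha_n\log n)$ of the exactly calibrated augmentations $\Gamma k[1]$ and $\Gamma k[\nu]+\sum_j\hat c_j\bar\Psi^j$. Hence
\[
D_n=O_p(\alpha_n^2\log n)=o_p(n^{-1/2}),
\]
and Theorem \ref{thm:rdr}(ii) applies with $\varphi=\varphi_\eff$.
\end{proof}

\end{document}
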